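# A Short Proof and a Correction of the Uniqueness Theorem for Contract-Specific Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockchain applications often want a say in the order of the transactions that call them. Durvasula (2026) states that the sequencing rights behind the Monotone Priority System form the only system satisfying five axioms. We prove that paper's uniqueness theorem, with its original hypotheses, in a few lines from two of the axioms. The proof shows that the theorem is vacuous unless every call reaches every other call, and that the companion claim that the system satisfies the axioms is false. Once the inconsistency is removed, uniqueness fails whenever one contract can reference another.

We then give a short proof of a corrected characterization. If traces are finite and every call has infinitely many wrappers, the repaired axioms have an explicit greatest solution. If there are also finitely many contracts, a sixth axiom singles out the intended system.

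## 1 Introduction

### 1.1 Contract-Specific Sequencing

The producer of a block usually decides the order of its transactions. An application may want to restrict that choice. An order book, for instance, may want cancellations to run before fills. Since one transaction can reach several contracts through nested calls, the restrictions of different contracts can conflict.

Durvasula [Dur26] proposes that each contract order its own calls, and that a constraint placing $a$ before $b$ also place $a$ before calls that reach $b$. These rights are implemented by integer priorities under which no call outranks a call it references. The main result of [Dur26] has two halves: this system satisfies five axioms (Theorem 1 there), and any system satisfying them equals it (Theorem 2 there). We know of no other proof or correction of this result. Canidio [Can26] studies a related but different problem, in which applications' preferences may conflict and the protocol must break cycles.

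### 1.2 A Short Proof, and What It Reveals

Two of the axioms already imply the uniqueness theorem. Priority lets a contract impose exactly one constraint among its own calls, say $a$ before $b$. Extension then demands a second constraint, $a$ before a caller of $b$. The two are compatible only when no constraint can be imposed at all, and in that case there is only one rights system.

This proves the uniqueness theorem as stated, but it also refutes the satisfaction theorem. **The two halves of the original characterization therefore cannot both be proved.** The natural repair is to let a contract choose only those orders on its own calls that already respect Extension. We call such orders *closed*, and write $R^*$ for the resulting system.

### 1.3 Alternate Designs

Is $R^*$ unique after this repair? It is not. To borrow an example from [Dur26], suppose that an order book's cancellation call references an escrow call in an older contract. The order book could ask that the escrow call run before its own cancellation call. The system $R^*$ forbids this, since the favored call belongs to another contract. Yet such requests always point from older contracts to newer ones, so they create no cycles. Allowing them leads to a larger system $R^+$ that satisfies all five axioms.

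Our corrected theorem says that nothing else is possible, provided traces are finite and every call has infinitely many *wrappers*, which are calls that reference it and nothing else. The proof has three steps.

**One identity.** Extension and Reducibility together amount to a single equivalence. It determines every constraint in which a contract favors one of its own calls, and replaces a lemma and two cases of the original uniqueness proof.

**One sort.** A valid block is obtained by sorting first by deployment order and then by each contract's own order. The use of the deployment order comes from [Dur26, Theorem 5], but we do not need the inductive construction of priorities given there.

**One wrapper.** Any constraint outside $R^+$ can be turned into a two-cycle by adding a wrapper to another contract. This idea is from [Dur26, Case 3.2.3]. That argument does not check that the new parent map is deployable or that the opposing constraint is allowed. Carrying out these checks is what produces $R^+$.

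Section 2 gives the model. Section 3 proves the original uniqueness statement (Theorem 1). Section 4 proves the corrected characterization (Theorems 2 and 3, and Corollary 1), which completes the main argument. Section 5 shows that the six axioms are independent and explains the changed assumptions. Section 6 recovers integer priorities on finite sets of calls, and Section 7 concludes. No result of [Dur26] is used.

## 2 Model

The model and the five axioms are those of [Dur26], apart from the change to Priority flagged below.

### 2.1 Calls, Contracts, and References

Let $\mathbb C$ and $\mathbb X$ be nonempty sets of *calls* and *contracts*. Each call $c$ directly references a set $r(c)\subseteq\mathbb C$. Its *trace* $\operatorname{tr}(c)$ consists of the calls reachable from it by references. We write
$$T(c):=\{c\}\cup\operatorname{tr}(c),$$
so that $c\in T(u)$ implies $T(c)\subseteq T(u)$.

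A *parent map* $p:\mathbb C\to\mathbb X$ gives contract $x$ the calls $\mathbb C_x(p):=p^{-1}(x)$. It is *deployable* if $\mathbb X$ has a total order $<$, called a *deployment order*, such that:

1. $p(d)\le p(e)$ whenever $d\in r(e)$, and hence whenever $d\in T(e)$;
2. every contract that is not last has finitely many calls.

### 2.2 Rights Systems and Axioms

A *profile* is a vector $(\succ_x)_{x\in\mathbb X}$ of strict partial orders on $\mathbb C$. A *rights system* $R$ assigns a nonempty set $R(p)$ of profiles to each deployable $p$.

A *local order* of $x$ is a strict partial order $\rhd$ on $\mathbb C_x(p)$. It is

- *admissible* if $a\rhd b$ implies $b\notin\operatorname{tr}(a)$;
- *closed* if $a\rhd b$ implies $a\rhd b'$ for every $b'\in\mathbb C_x(p)$ with $b\in T(b')$.

Taking $b'=a$ shows that closed orders are admissible. Admissibility is the notion used in [Dur26]. The formula there misprints $c'\in\operatorname{tr}(c)$ as $c\in\operatorname{tr}(c)$, as the sentence following it and Lemma 6 there make clear.

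Each axiom is required for every deployable $p$ and every profile $(\succ_x)\in R(p)$.

**Axiom 1 (Existence).** Every finite list of calls can be rearranged so that $u$ never precedes $t$ when $t\succ_x u$ for some $x$.

**Axiom 2 (Priority).** For each contract $x$ and each closed local order $\rhd$ of $x$, some profile in $R(p)$ has the same orders for all other contracts and an order for $x$ whose restriction to $\mathbb C_x(p)$ is exactly $\rhd$.

**Axiom 3 (Extension).** If $t\succ_x c$ and $c\in T(u)$, then $t\succ_x u$.

**Axiom 4 (Reducibility).** If $t\succ_x u$, then $t\succ_x c$ for some $c\in T(u)$ with $p(c)=x$.

**Axiom 5 (Independence of Irrelevant Calls, IIC).** If $t\succ_x u$ and a deployable $q$ agrees with $p$ on $T(t)\cup T(u)$, then some profile $(\succ'_x)\in R(q)$ has $t\succ'_x u$.

In [Dur26], Axiom 2 has "admissible" in place of "closed". We call that version **Original Priority**.

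## 3 The Original Statement

Let $R_0(p)$ be the system defined in [Dur26]. It has one member for each vector $(\rhd_x)$ of admissible local orders. In that member, $t\succ_x u$ holds when $t\rhd_x u$, or when $p(u)\ne x$ and $t\rhd_x c$ for some $c\in\operatorname{tr}(u)$. Uniqueness is asserted there under the following assumption.

**Assumption 1 (Richness).** Every call is directly referenced by infinitely many calls.

The next theorem contains [Dur26, Theorem 2], and omits three of its five axioms.

**Theorem 1.** *Assume Richness. If $R$ satisfies Original Priority and Extension, then $R(p)=R_0(p)$ for every deployable $p$. Such an $R$ exists only if $T(a)=\mathbb C$ for every call $a$.*

*Proof.* Suppose that $b\notin T(a)$. Assign all calls to one contract $x$, deployed last. The single pair $\{(a,b)\}$ is an admissible local order, so Original Priority gives a profile with ${\succ_x}=\{(a,b)\}$. By Richness, some $b'\ne b$ references $b$. Extension gives $a\succ_x b'$, a contradiction.

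Hence $b\in T(a)$ for all $a,b$. Now fix any deployable $p$. A constraint $a\succ_x b$ would give $a\succ_x a$ by Extension, so $R(p)$ consists of the empty profile alone. The same holds for $R_0(p)$, since only empty local orders are admissible. ∎

The same observation refutes [Dur26, Theorem 1]. Take one contract with calls $a,b,b'$, where the only reference is from $b'$ to $b$. The order $\{(a,b)\}$ belongs to $R_0(p)$ and violates Extension.

## 4 A Unique Rights System

From now on, "the five axioms" means Axioms 1–5 as stated in Section 2.2. Fix a deployable $p$. The *lift* of a local order $\rhd$ is
$$L(\rhd):=\{(t,u): t\rhd c\text{ for some }c\in T(u)\}.$$
The *own part* of $\succ_x$ is the set of its pairs $(t,u)$ with $p(t)=x$. The own part of a profile is taken contract by contract.

**Lemma 1.** *Let $x$ be a contract and $\succ_x$ a strict partial order on $\mathbb C$.*

1. *The order $\succ_x$ obeys Extension and Reducibility if and only if, for all $t,u$,*
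$$t\succ_x u\iff t\succ_x c\ \text{ for some }c\in T(u)\cap\mathbb C_x(p).\tag{$\star$}$$
2. *If $(\star)$ holds, then the restriction of $\succ_x$ to $\mathbb C_x(p)$ is closed, and its lift is the own part of $\succ_x$.*
3. *The lift of a closed local order $\rhd$ of $x$ is a strict partial order that restricts to $\rhd$ and satisfies $(\star)$.*

*Proof.* (1) The forward implication in $(\star)$ is Reducibility, and the backward one is a case of Extension. Conversely, $(\star)$ implies Extension because its right side stays true when $T(u)$ grows.

(2) Closedness is a case of Extension. The second claim is $(\star)$ for $t\in\mathbb C_x(p)$.

(3) Closedness says that $L(\rhd)$ restricts to $\rhd$. Every pair in $L(\rhd)$ has its first entry in $\mathbb C_x(p)$, so irreflexivity and $(\star)$ follow. If $(t,u),(u,v)\in L(\rhd)$, then $t,u\in\mathbb C_x(p)$. Thus $t\rhd u\rhd c$ for some $c\in T(v)$, and $(t,v)\in L(\rhd)$. ∎

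Given calls $t$ and $c$, draw an arrow $p(d)\to p(e)$ between contracts whenever $e\in T(t)\cup T(c)$ and $d\in r(e)$. Say that $t$ is *upstream* of $c$ if a directed path, possibly of length zero, leads from $p(t)$ to $p(c)$. This holds if $p(t)=p(c)$ or $t\in T(c)$. It implies that $p(t)\le p(c)$ in every deployment order.

**Definition.**

- $R^*(p)$ consists of all profiles $(L(\rhd_x))_{x\in\mathbb X}$ with every $\rhd_x$ closed.
- $R^+(p)$ consists of all profiles satisfying $(\star)$ in which $t$ is upstream of $c$ whenever $t\succ_x c$ and $p(c)=x$.

Thus $R^*(p)$ is the set of members of $R_0(p)$ that obey Extension, and $R^*(p)\subseteq R^+(p)$. Both sets contain the empty profile.

All our witnesses come from one kind of order. For $c\notin T(t)$, let
$$E(t,c):=\{(t,u):c\in T(u)\}.$$
This is a strict partial order, because $t$ is the first entry of every pair and the second entry of none. It obeys Extension, and it satisfies $(\star)$ for $x=p(c)$. If also $p(t)=x$, then it is the lift of a closed local order by Lemma 1(2).

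### 4.1 Satisfaction

**Theorem 2.** *Both $R^*$ and $R^+$ satisfy the five axioms.*

*Proof.* *Extension and Reducibility* hold by Lemma 1. For *Priority*, replace $\succ_x$ by $L(\rhd)$.

*Existence.* Fix a deployment order and define
$$t\gg u\iff p(t)<p(u),\ \text{ or }\ p(t)=p(u)\text{ and }t\succ_{p(t)}u.$$
This places the local orders one after another, so it is a strict partial order. If $t\succ_x u$, the call $c$ supplied by $(\star)$ gives $p(t)\le p(c)=x\le p(u)$. Either $p(t)<p(u)$ or all these contracts equal $x$, and in both cases $t\gg u$. So it suffices to sort the finite list compatibly with $\gg$.

*IIC.* Let $t\succ_x u$, let a deployable $q$ agree with $p$ on $T(t)\cup T(u)$, and take $c$ from $(\star)$. Then $q(c)=x$. Also $c\notin T(t)$, since otherwise $t\succ_x t$. Give $x$ the order $E(t,c)$, which contains $(t,u)$, and give all other contracts the empty order.

In the case of $R^*$ we have $q(t)=x$, so this profile lies in $R^*(q)$. In the case of $R^+$, the path from $p(t)$ to $x$ uses only calls in $T(t)\cup T(c)$, where $q=p$. The same path makes $t$ upstream, under $q$, of every $v\in\mathbb C_x(q)$ with $c\in T(v)$. So the profile lies in $R^+(q)$. ∎

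It follows that no redefinition of admissibility can rescue the original characterization.

**Proposition 1.** *Suppose that, under some deployable $p$, a call references a call of another contract. Then $R^+(p)\ne R^*(p)$. Moreover, whatever class of local orders is used in Priority, the five axioms have either no solution or at least two.*

*Proof.* Let $t\in r(c)$ with $p(t)\ne p(c)$. Then $p(t)<p(c)$, so $c\notin T(t)$. Give $p(c)$ the order $E(t,c)$ and all other contracts the empty order. Every pair $(t,u)$ in this order has $t\in T(u)$, so the profile lies in $R^+(p)$. It is not in $R^*(p)$, since $p(t)\ne p(c)$.

If the class contains an order that is not closed, then Priority contradicts Extension. Otherwise $R^*$ and $R^+$ are both solutions by Theorem 2. ∎

### 4.2 Uniqueness

A *wrapper* of $c$ is a call $w$ with $r(w)=\{c\}$.

**Assumption 2 (Wrappers).** Every trace is finite, and every call has infinitely many wrappers.

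This is stronger than Richness. Wrappers are the dummy calls that motivate Extension in [Dur26]. Finite traces are used implicitly there, when Richness is invoked to find a call outside two traces.

**Theorem 3.** *Let $R$ satisfy the five axioms, and let $p$ be deployable.*

1. *The own part of every profile in $R(p)$ lies in $R^*(p)$. Conversely, on any finite set of contracts, each member of $R^*(p)$ agrees with the own part of some profile in $R(p)$.*
2. *Under Assumption 2, $R(p)\subseteq R^+(p)$. Thus $R^+$ is then the greatest system satisfying the five axioms.*

*Proof.* Every profile in $R(p)$ satisfies $(\star)$ by Lemma 1(1).

(1) The first claim is Lemma 1(2). For the converse, start from any profile in $R(p)$ and apply Priority once for each of the given contracts, installing the desired local order. By Lemma 1(2), the resulting own parts are the desired lifts.

(2) Suppose that $t\succ_x c$ and $p(c)=x$, but $t$ is not upstream of $c$. Put $y:=p(t)$ and $S:=T(t)\cup T(c)$. Let $U$ be the set of contracts reachable from $y$ along the arrows for $t$ and $c$. It is finite, contains $y$, and omits $x$.

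Take a deployment order for $p$ and move $U$ to the end, keeping the order within $U$ and within its complement. No arrow leaves $U$, so no arrow points backward in the new order. This order has $x<y$ and has a last contract $z$. Choose a wrapper $w\notin S$ of $c$, and set
$$q(v):=\begin{cases}p(v)&v\in S,\\ y&v=w,\\ z&\text{otherwise.}\end{cases}$$
References from $S$ stay in $S$ and respect the new order. So does the reference from $w$ to $c$, since $x<y$. All calls outside the finite set $S\cup\{w\}$ lie in the last contract. Hence $q$ is deployable.

By IIC, some profile in $R(q)$ has $t\succ_x c$, and so $t\succ_x w$ by Extension. Since $t\ne w$ and $t$ is not upstream of $c$, we have $t\notin\{w\}\cup T(c)=T(w)$. Therefore $E(w,t)$ restricts to a closed local order of $y$ containing $(w,t)$. Priority installs this order without changing $\succ_x$. Now $t\succ_x w$ and $w\succ_y t$, contradicting Existence. ∎

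To isolate $R^*$, it remains to exclude the extra rights in $R^+$.

**Axiom 6 (No Deference).** If $t\succ_x c$ and $p(c)=x\ne p(t)$, then $t$ is not upstream of $c$.

**Corollary 1 (Uniqueness).** *If $\mathbb X$ is finite and Assumption 2 holds, then $R^*$ is the unique rights system satisfying Axioms 1–6.*

*Proof.* The system $R^*$ satisfies Axioms 1–5 by Theorem 2, and Axiom 6 vacuously. Let $R$ satisfy all six, and suppose that $t\succ_x u$ in one of its profiles. Take $c$ from $(\star)$. By Theorem 3(2), $t$ is upstream of $c$, so Axiom 6 forces $p(t)=x$. Every profile therefore equals its own part, and Theorem 3(1) gives $R(p)=R^*(p)$. ∎

## 5 Independence

In the *word model*, the calls are the finite words over $\mathbb N$. The empty word $\varepsilon$ references nothing. Every other word references only the word obtained by deleting its last letter. Assumption 2 holds, and hence so does Richness.

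**Theorem 4.** *In the word model with $\mathbb X=\{A,B,Z\}$, none of Axioms 1–6 follows from the other five.*

*Proof.* By Corollary 1, it suffices to give, for each axiom, a system other than $R^*$ that satisfies the remaining five. Fix distinct one-letter words $c$ and $t$.

*Without No Deference.* Take $R^+$. Proposition 1 applies to the map sending $\varepsilon$ to $A$ and all other calls to $B$.

*Without Priority.* As in [Dur26, Lemma 8], allow only the empty profile.

*Without Extension.* Adapting [Dur26, Lemma 9], let each contract choose a closed local order, without lifting it. IIC for a pair $(a,b)$ is witnessed by the local restriction of $E(a,b)$. Existence holds because we have only deleted constraints from profiles of $R^*$. The other three axioms are immediate.

In the last three systems, contracts choose independently among their orders in $R^*$, except that one contract may have an extra option $E(h,c)$. Priority and Extension are then automatic, and Reducibility, IIC and No Deference need checking only for that option. Existence holds if nothing is ranked above $h$ when the option is taken: put $h$ first, and order the other calls using Theorem 2.

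*Without Reducibility.* Let $p(\varepsilon)$ also choose $E(\varepsilon,c)$. This violates $(\star)$ when $p(c)\ne p(\varepsilon)$. The option depends only on $p(\varepsilon)$ and favors the contract's own call, which gives IIC and No Deference. Nothing is ranked above $\varepsilon$, because $\varepsilon\in T(v)$ for every $v$.

*Without Existence.* Let $x$ also choose $E(t,c)$ whenever $p(\varepsilon)=p(c)=x\ne p(t)$. Reducibility holds because $p(c)=x$. IIC holds because $\varepsilon,c,t\in T(t)\cup T(u)$ for every $(t,u)\in E(t,c)$. Since $t$ references $\varepsilon$, we have $x<p(t)$. So $t$ is upstream of no call of $x$, which gives No Deference.

*Without IIC.* Offer the preceding option only at the map sending $\varepsilon,c$ to $A$, $t$ to $B$, and everything else to $Z$. Reducibility and No Deference hold as before. When $A$ takes the option, nothing is ranked above $t$, because $B$ has only one call and $Z$ has no call in $T(t)$. ∎

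The next two examples explain why Corollary 1 assumes more than the original statement did.

**Proposition 2.** *Corollary 1 fails if $\mathbb X$ may be infinite. It also fails if Assumption 2 is weakened to Richness together with finite traces.*

*Proof.* First take the word model with $\mathbb X=\mathbb N\cup\{\infty\}$. Keep only those profiles of $R^*$ that have finitely many nonempty orders. All six axioms survive, because Priority changes one order and the witness for IIC has one nonempty order. Send $\varepsilon$ to $0$, the one-letter word $n$ to $\lfloor n/2\rfloor$, and longer words to $\infty$. Under $R^*$, every contract $k\in\mathbb N$ can simultaneously choose $E(2k,2k+1)$. So the subsystem is proper.

For the second claim, take two contracts and calls $\varepsilon,c,t,u_1,u_2,\dots$. Let $r(\varepsilon)=\emptyset$ and $r(c)=r(t)=\{\varepsilon\}$, and let each $u_n$ reference all calls listed before it. Richness holds and traces are finite. The system "without Existence" above still differs from $R^*$ and satisfies the other five axioms, by the same checks.

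Here it also satisfies Existence. When $x$ takes the option $E(t,c)$, the other contract could rank a call $v$ above $t$ only if it owned $v$ and $t\notin T(v)$. The only calls with $t\notin T(v)$ are $\varepsilon$ and $c$, and both belong to $x$. ∎

## 6 Global Ordering

Integer priorities played no part in the characterization. They can be read off from the order $\gg$ by counting, even for the larger system $R^+$.

**Theorem 5.** *Fix a deployable $p$, a profile in $R^+(p)$, a finite set $F$ of calls, and an integer $\lambda_{\max}$. There is a map $\lambda:F\to\mathbb Z_{\le\lambda_{\max}}$ such that, for calls in $F$,*
$$t\succ_x u\implies\lambda(t)>\lambda(u),\qquad c\in T(u)\implies\lambda(c)\ge\lambda(u).$$

*Proof.* With $\gg$ as in the proof of Theorem 2, put $P(u):=\{d\in F:d\gg u\}$ and $\lambda(u):=\lambda_{\max}-|P(u)|$. If $t\succ_x u$, then $t\gg u$, so $P(t)\subsetneq P(u)$.

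If $c\in T(u)$ and $d\gg c$, then $p(d)\le p(c)\le p(u)$. Either $p(d)<p(u)$, or the three contracts coincide and Extension applies. In both cases $d\gg u$, so $P(c)\subseteq P(u)$. ∎

The same proof works with $F=\mathbb C$ whenever every $P(u)$ is finite. This holds if each contract has finitely many calls and finitely many predecessors in the deployment order.

## 7 Discussion

The uniqueness theorem of [Dur26] is true as stated, but only because its axioms are inconsistent outside a degenerate case. The intended claim, that five consistent axioms single out one system, fails for every notion of admissibility once contracts can reference each other. Corollary 1 recovers uniqueness with closed local orders, at the cost of a sixth axiom, finitely many contracts, and Assumption 2. We have not shown that the finite-trace part of that assumption is necessary.

Much of the case for the Monotone Priority System survives. The five repaired axioms determine how a contract's local order extends to constraints that favor its own calls. Under Assumption 2, the only further right they allow is the right to yield to an upstream call. By Theorem 5, monotone priorities can enforce that right as well on any finite set of calls.
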